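# A short proof that J, G(0), and AUC have the same optimal channels for equal-mean Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kupinski and Clarkson found the optimal linear channels for five figures of merit (FOMs) when the two classes have equal means, positive definite covariance matrices, and Gaussian channel outputs. They showed that Jeffreys' divergence (J), the scaled Bhattacharyya distance G(0), and the area under the ideal-observer ROC curve (AUC) are maximized by the same channels. We give a short, self-contained proof of this theorem under the same assumptions. A sum-and-difference change of variables makes the difference of two log-likelihood ratios conditionally normal, which yields a visibly monotone formula for the AUC. A dimension count then solves all five optimization problems at once and identifies every maximizer. No gradients, Fourier inversion, or complex integrals are needed.

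## 1. INTRODUCTION

Quadratic classifiers are expensive on large images, so an $M$-dimensional image $\mathbf g$ is often first reduced to

$$\mathbf v=\mathbf T\mathbf g, \tag{1}$$

where the $L$ rows of $\mathbf T$ are called channels. We would like channels that maximize the AUC of the ideal observer acting on $\mathbf v$, but J is far easier to compute. It is therefore useful to know when the two criteria agree.

Kupinski and Clarkson [1] proved that they agree when the means are equal and the channel outputs are Gaussian. Let $\mathbf K_1$ and $\mathbf K_2$ be the positive definite class covariance matrices. Then J, G(0), and the AUC are all maximized by the $L$ eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$ whose eigenvalues $\kappa$ give the largest values of $\kappa+\kappa^{-1}$. Similar rules hold for the two Kullback–Leibler (KL) divergences.

The AUC is the difficult case. The proof in [1] starts from a Fourier-type formula for it [2], evaluates a complex Gaussian integral, and differentiates a determinant with respect to $\mathbf T$ under the remaining integral. It then solves the stationarity equation, treating unit eigenvalues separately, and compares the stationary points.

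We replace this calculation with the identity

$$\mathrm{AUC}=\mathbb E\,\Phi\!\left(\frac12\sqrt{\sum_{l=1}^L\left(\mu_l+\mu_l^{-1}-2\right)u_l^2}\right). \tag{2}$$

Here the $\mu_l$ are the variance ratios of the decorrelated channel outputs, the $u_l$ are independent standard normal variables, and $\Phi$ is the standard normal distribution function. The identity follows from factoring a difference of two squares. It shows that the AUC increases with each $\mu_l+\mu_l^{-1}$, and eigenvalue interlacing shows how large these numbers can be.

Section 2 reviews earlier work and Section 3 fixes the notation. The FOMs are evaluated in Sections 4 and 5 and optimized in Section 6, which completes the proof. Section 7 gives a consequence for detectability.

## 2. RELATED WORK

### A. Eigenanalysis for Compression

Generalized eigenvectors have long been used to separate Gaussian classes. Kadota and Shepp [3] showed that the same eigen-observables optimize the Hellinger integral and the J divergence. The Bhattacharyya case also appears in [4], from which it is quoted in [1]. Dwivedi, Wang, and Tajer [5] studied several $f$-divergences for zero-mean Gaussian data. The solution of the KL problem by the Poincaré separation theorem is reviewed in [6]. Our use of interlacing follows this line of work, and we include its classical proof [7].

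### B. The AUC for Gaussian Data

Khajavi and Kuh [8], working on covariance selection, showed that the difference of two log-likelihood ratios is a sum of generalized asymmetric Laplace variables. They observed that the AUC depends only on the numbers $\mu_l+\mu_l^{-1}-2$, and they evaluated it by a complex integral. Such Laplace variables are known to be normal variance-mean mixtures [9], so Proposition 1 below can be viewed as an explicit form of that representation. The contribution here is to obtain it by a linear substitution and use it for channel optimization. This removes the integral transforms of [1,8] as well as the stationarity analysis of [1].

## 3. FORMULATION OF THE PROBLEM

We use the notation of [1], with $\dagger$ denoting the transpose. The following assumptions hold throughout:

- The real $M\times M$ covariance matrices $\mathbf K_1$ and $\mathbf K_2$ are positive definite.
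- The classes have the same mean, which we subtract from the data.
- The channel matrix $\mathbf T$ is $L\times M$ with rank $L$, where $1\le L\le M$.
- In class $i$, the density $pr_i$ of $\mathbf v$ is Gaussian with mean zero and covariance $\mathbf T\mathbf K_i\mathbf T^\dagger$.

The ideal observer uses $\lambda=\ln pr_1-\ln pr_2$. Write $\langle\cdot\rangle_i$ for expectation in class $i$. The FOMs KL1, KL2, J, and G(0) are, respectively,

$$F_1=\langle\lambda\rangle_1,\qquad F_2=-\langle\lambda\rangle_2,\qquad F_3=F_1+F_2, \tag{3}$$

$$F_4=-4\ln\langle e^{-\lambda/2}\rangle_1=-4\ln\langle e^{\lambda/2}\rangle_2. \tag{4}$$

Both expectations in Eq. (4) equal $\int\sqrt{pr_1\,pr_2}$. For the fifth FOM, draw $\mathbf v$ from class 1 and, independently, $\mathbf v'$ from class 2. The AUC is the probability of ranking this pair correctly, with ties counted as one half [10]:

$$F_5=\Pr(D>0)+\tfrac12\Pr(D=0),\qquad D=\lambda(\mathbf v)-\lambda(\mathbf v'). \tag{5}$$

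### Optimization Problem $j$

For fixed $L$, find all channel matrices that maximize $F_j$.

The matrix $\mathbf K_2^{-1}\mathbf K_1$ is self-adjoint and positive for the inner product $\mathbf x^\dagger\mathbf K_2\mathbf y$. In this inner product it has orthonormal eigenvectors $\mathbf t_1,\dots,\mathbf t_M$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_M>0$.

Each FOM depends only on the row space of $\mathbf T$. Indeed, a change of basis in that space is an invertible linear transformation of $\mathbf v$, whose Jacobian cancels in $\lambda$. By the spectral theorem we may therefore choose the rows $\mathbf r_1^\dagger,\dots,\mathbf r_L^\dagger$ so that

$$\mathbf r_k^\dagger\mathbf K_2\mathbf r_l=\delta_{kl},\qquad \mathbf r_k^\dagger\mathbf K_1\mathbf r_l=\mu_l\delta_{kl},\qquad \mu_1\ge\dots\ge\mu_L>0. \tag{6}$$

If the row space is spanned by $L$ eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$, then the $\mu_l$ are their eigenvalues.

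## 4. KL1, KL2, AND J

By Eq. (6), the channel outputs are independent, with variances $\mu_l$ in class 1 and unit variances in class 2. Hence

$$\lambda(\mathbf v)=\frac12\sum_l\left[\frac{\mu_l-1}{\mu_l}\,v_l^2-\ln\mu_l\right]. \tag{7}$$

Define

$$a_l=\frac{\mu_l-1}{\sqrt{\mu_l}},\qquad\text{so that}\qquad a_l^2=\mu_l+\mu_l^{-1}-2. \tag{8}$$

Taking expectations in Eq. (7) gives

$$F_1=\frac12\sum_l(\mu_l-\ln\mu_l-1),\qquad F_2=\frac12\sum_l(\mu_l^{-1}+\ln\mu_l-1),\qquad F_3=\frac12\sum_l a_l^2. \tag{9}$$

## 5. G(0) AND AUC

The remaining two FOMs can both be read off from the distribution of $D$.

### Proposition 1

Under the assumptions of Section 3, let $u_1,\dots,u_L$ be independent standard normal variables and put $\rho=\left(\sum_l a_l^2u_l^2\right)^{1/2}$. Then

$$F_5=\mathbb E\,\Phi(\rho/2),\qquad F_4=-2\ln\mathbb E\,e^{-\rho^2/8}=\sum_l\ln\left(1+\frac{a_l^2}{4}\right). \tag{10}$$

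### Proof

With $\mathbf v$ and $\mathbf v'$ as in Eq. (5), set

$$u_l=\frac{v_l+v_l'}{\sqrt{1+\mu_l}},\qquad z_l=\frac{v_l-\mu_lv_l'}{\sqrt{\mu_l(1+\mu_l)}}. \tag{11}$$

These $2L$ jointly Gaussian variables are centered, uncorrelated, and of unit variance, so they are independent standard normals. They satisfy $\sqrt{1+\mu_l}\,(v_l-v_l')=(\mu_l-1)u_l+2\sqrt{\mu_l}\,z_l$. Multiplying by $u_l$ gives

$$v_l^2-v_l'^{\,2}=(\mu_l-1)u_l^2+2\sqrt{\mu_l}\,u_lz_l. \tag{12}$$

Equation (7) now yields

$$D=\frac12\sum_l a_l^2u_l^2+\sum_l a_lu_lz_l. \tag{13}$$

Thus, given $\mathbf u$, the variable $D$ is normal with mean $\rho^2/2$ and variance $\rho^2$. The conditional probability of a correct ranking is $\Phi(\rho/2)$. This includes the case $\rho=0$, which is a tie. Averaging over $\mathbf u$ proves the formula for $F_5$.

By Eq. (4) and the independence of $\mathbf v$ and $\mathbf v'$, we have $F_4=-2\ln\mathbb E\,e^{-D/2}$. Conditional normality gives $\mathbb E(e^{-D/2}\mid\mathbf u)=e^{-\rho^2/8}$. Finally, $\mathbb E\,e^{-a_l^2u_l^2/8}=(1+a_l^2/4)^{-1/2}$. ∎

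## 6. OPTIMAL CHANNELS WITH NO SIGNAL IN THE MEAN

We first show that the channel variance ratios can be matched to distinct eigenvalues that lie at least as far from one, on the same side. We use the Rayleigh quotient $q(\mathbf x)=\mathbf x^\dagger\mathbf K_1\mathbf x/\mathbf x^\dagger\mathbf K_2\mathbf x$.

### Proposition 2

With the channels normalized as in Eq. (6), put $m(l)=l$ if $\mu_l\ge1$, and $m(l)=M-L+l$ if $\mu_l<1$. The indices $m(l)$ are distinct, and each $\mu_l$ lies in the closed interval between $1$ and $\kappa_{m(l)}$.

### Proof

We have $q\ge\mu_l$ on $\operatorname{span}(\mathbf r_1,\dots,\mathbf r_l)$ and $q\le\kappa_l$ on $\operatorname{span}(\mathbf t_l,\dots,\mathbf t_M)$. The dimensions add to $M+1$, so these spaces share a nonzero vector. Hence $\mu_l\le\kappa_l$.

The same argument with $\operatorname{span}(\mathbf r_l,\dots,\mathbf r_L)$ and $\operatorname{span}(\mathbf t_1,\dots,\mathbf t_{M-L+l})$ gives $\mu_l\ge\kappa_{M-L+l}$. Since the $\mu_l$ are nonincreasing and $M\ge L$, the map $m$ is strictly increasing. ∎

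To state the main result, define

$$h_1(\kappa)=\kappa-\ln\kappa,\qquad h_2(\kappa)=\kappa^{-1}+\ln\kappa,\qquad h_3(\kappa)=h_4(\kappa)=h_5(\kappa)=\kappa+\kappa^{-1}. \tag{14}$$

Each $h_j$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.

### Proposition 3 (Main Result)

Under the assumptions of Section 3, let $j\in\{1,\dots,5\}$. A channel matrix maximizes $F_j$ if and only if its row space is spanned by $L$ eigenvectors of $\mathbf K_2^{-1}\mathbf K_1$ whose eigenvalues give the $L$ largest values of $h_j(\kappa)$, counted with multiplicity. In particular, J, G(0), and the AUC have exactly the same optimal channel matrices.

### Proof

By Eqs. (8)–(10),

$$F_j(\mathbf T)=\Psi_j\big(h_j(\mu_1),\dots,h_j(\mu_L)\big), \tag{15}$$

where $\Psi_j$ is symmetric and strictly increasing in each argument. For $j\le4$ this is clear from the sums. For $j=5$ it holds because the $u_l$ are independent, identically distributed, and almost surely nonzero, and $\Phi$ is strictly increasing.

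Let $\eta_1\ge\dots\ge\eta_M$ be the numbers $h_j(\kappa_1),\dots,h_j(\kappa_M)$ in sorted order. Proposition 2 gives $h_j(\mu_l)\le h_j(\kappa_{m(l)})$ with distinct indices $m(l)$. Therefore

$$F_j(\mathbf T)\le\Psi_j\big(h_j(\kappa_{m(1)}),\dots,h_j(\kappa_{m(L)})\big)\le\Psi_j(\eta_1,\dots,\eta_L). \tag{16}$$

The eigenvector channels in the statement attain the right-hand side, so they are optimal.

Conversely, suppose $\mathbf T$ is optimal, so that both inequalities in Eq. (16) are equalities. Strict monotonicity forces $\mu_l=\kappa_{m(l)}$ for every $l$, and forces the $h_j(\mu_l)$ to be $\eta_1,\dots,\eta_L$ in some order.

It remains to see that the $\mathbf r_l$ are eigenvectors. If $\mu_1\ge1$, then $q(\mathbf r_1)=\kappa_1$ is the maximum of $q$, so $\mathbf r_1$ is an eigenvector. If also $\mu_2\ge1$, then $q(\mathbf r_2)=\kappa_2$ is the maximum of $q$ on the $\mathbf K_2$-orthogonal complement of $\mathbf r_1$. That complement is invariant, so $\mathbf r_2$ is an eigenvector. Continue in this way through all $\mu_l\ge1$. For the remaining channels, start at $\mathbf r_L$ and use minima. ∎

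Proposition 3 contains Propositions 1–4 of [1] and the G(0) result in Section 6 of that paper. Repeated eigenvalues and unit eigenvalues need no separate treatment.

## 7. DETECTABILITY

The detectability $d_A$ is defined by $F_5=\Phi(d_A/\sqrt2)$. In [1] it is left open whether J or G(0) better approximates $d_A^2$. The appropriate comparison is between J and $2G(0)$, since both equal $d_A^2$ for Gaussian classes that differ only in their means. Proposition 1 settles the comparison in the equal-mean case.

### Proposition 4

Under the assumptions of Section 3, every channel matrix satisfies $d_A^2\le2F_4\le F_3$.

### Proof

The function $\psi(t)=\Phi(-\sqrt{-2\ln t})$ is convex on $(0,1]$, because $\psi'(t)=(-4\pi\ln t)^{-1/2}$ is increasing on $(0,1)$. Equation (10) and Jensen's inequality give

$$\Phi(-d_A/\sqrt2)=\mathbb E\,\psi\big(e^{-\rho^2/8}\big)\ge\psi\big(e^{-F_4/2}\big)=\Phi\big(-\sqrt{F_4}\big). \tag{17}$$

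Since $F_5\ge1/2$, we have $d_A\ge0$, and hence $d_A^2\le2F_4$. The second inequality follows from Eqs. (9) and (10) and $\ln(1+x)\le x$. ∎

## 8. CONCLUSIONS

For equal means and Gaussian channel outputs, the difference of the two log-likelihood ratios is conditionally normal with variance $\rho^2$. J, G(0), and the AUC are determined by the averages of $\rho^2/2$, $e^{-\rho^2/8}$, and $\Phi(\rho/2)$, respectively. Each FOM therefore increases with every $\mu_l+\mu_l^{-1}$, and one set of eigenvector channels makes all of these numbers, in sorted order, as large as possible. This explains why the three FOMs select the same channels. The argument concerns global optima with equal means. The gradient algorithms for unequal means and the count of local maxima in [1] are separate results that we have not treated.
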